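# RIEMANNIAN CONVEX PROGRAMMING WITHOUT THE METRIC: THE ANALYTIC SELF-CONCORDANT CASE

Claude

*Autonomous unpublished manuscript*

**Introduction.** A nonconvex program may become convex when its domain is given a suitable Riemannian metric [12]. For such a program, with $m$ constraints and a $k$-self-concordant logarithmic barrier, Udrişte [13] states the bound $O(k\sqrt m\,\ln(1/\epsilon))$ on the number of Newton steps, up to the constants inside the logarithm. Hirai, Nieuwboer and Walter [4] develop a complete theory under a stronger form of self-concordance. To run these algorithms, or the recent ellipsoid method on locally symmetric spaces [5], one must first find the metric and then compute its geodesics.

We prove that, for analytic programs with a self-concordant barrier, *the existence of a suitable analytic metric is enough*. A single algorithm, which uses only ordinary gradients and Hessians in the given coordinates, finds a global $\epsilon$-solution. The metric appears only in the analysis.

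More precisely, assume that:

- the program is convex for some metric, and its barrier is $k$-self-concordant along geodesics;
- the data and the Christoffel symbols extend holomorphically to distance $1/\kappa$ from the compact feasible set, the symbols being bounded by $\kappa$;
- any two feasible points are joined in unit time by a geodesic of coordinate speed at most $D$, where $\kappa D\ge1$.

Given these numerical bounds and any strictly feasible point, the algorithm needs

$$O(k\sqrt m\;\kappa D\,L^4)$$

Newton steps (Theorem 3.3). Here $L$ is the logarithm of a common bound for $1/\epsilon$, $m$, $k$, $\kappa D$, the size of the data and the inverse of the initial slack. The dimension does not appear. If an accurate point of the central path is given, the coordinates may be very badly distorted, since their distortion then enters only through $L$ (Theorem 3.2). Both theorems allow matrix inequality constraints.

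A flat metric corresponds to *hidden convexity*, that is, convexity after an unknown change of variables [1], [2], [8]. For smooth constrained problems of this kind, Fatkhullin, He, Lan and Wolf [2] obtain $\tilde O(1/\epsilon)$ gradient evaluations. We assume more, namely analyticity, self-concordance and access to Hessians. In return the bound is polynomial in $\ln(1/\epsilon)$ and the metric may be curved. Neither strong convexity nor nondegeneracy of the solution is required. We know of no earlier bound of this form for an unknown metric.

§**1** shows that extrapolation of high order, followed by one Newton step, tracks an analytic curve of zeros. The conditioning affects the cost only logarithmically.

§**2** contains the main estimate. Self-concordance in any analytic metric forces the central path to have a large radius of analyticity in $\ln t$, where $1/t$ is the barrier parameter.

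§**3** deduces the complexity bounds.

§**4** shows that analyticity cannot be replaced by bounds on finitely many derivatives, for methods that obtain information only at feasible points. It also shows that our method cannot do without self-concordance.

Extrapolation of the central path goes back to Fiacco and McCormick [3]. For linear and quadratic programs, power series steps were studied in [6], and analytic estimates for Newton's method were applied to linear programs in [10]. The first part of Lemma 2.2 is the standard estimate of [7] on a geodesic, as in [13], [4]. Lemma 2.3 is an inequality of Bernstein type; compare [11]. Our contribution is Theorem 2.4 and the resulting removal of the metric.

Throughout, $|\cdot|$ is the Euclidean or Hermitian norm, or the corresponding operator norm. The trace norm and the Frobenius norm of a matrix are $|\cdot|_1$ and $|\cdot|_2$. A real Euclidean norm is extended to complex vectors by $\|a+ib\|^2=\|a\|^2+\|b\|^2$. The symbol $\partial$ denotes differentiation in coordinates. The letters $C,c$ denote positive absolute constants, which may change from line to line. Cauchy's estimates, in these norms, do not depend on the dimension.

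## 1. Newton method with extrapolation

Let $\omega_s$ be a family of 1-forms on an open subset of $\mathbb R^n$, regarded as maps into $\mathbb R^n$. Let $x(s)$ be a curve with $\omega_s(x(s))=0$.

**1.1. Algorithm.** *Given are an order $q$, a step $h>0$, values $s_0<s_*$ and a point $p$. Write $s_i=s_0+ih$.*

1) Set $x_{1-q}=\dots=x_0=p$ and $i=1$.

2) Compute $y_i=\sum_{j=1}^q(-1)^{j+1}\binom qj x_{i-j}$.

3) Compute $x_i=y_i-\partial\omega_{s_i}(y_i)^{-1}\omega_{s_i}(y_i)$.

4) If $s_i\ge s_*$, return $x_i$. Otherwise increase $i$ by one and return to 2).

By a *Newton step* we mean one pass through 2) and 3).

**1.2. Theorem.** *Let $\Lambda\ge1$ and $0<\delta\le1$. Suppose that for every $s\in[s_0-1,s_*+1]$:*

*(i) $|\partial\omega_s(x(s))^{-1}|\le\Lambda$, and $|\partial^2\omega_s|\le\Lambda$ on the ball of radius $1/\Lambda$ about $x(s)$;*

*(ii) $|x^{(j)}(s)|\le\Lambda\, j!\,\delta^{-j}$ for all $j\ge1$.*

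*Let $2^q\ge2\Lambda$ and $h\le\delta/(32q)$. Suppose that $|p-x(s)|\le16^{-q}$ on $[s_0-1,s_0]$. Then all iterates satisfy*

$$|y_i-x(s_i)|\le8^{-q},\qquad |x_i-x(s_i)|\le16^{-q}.$$

*This remains true if each $x_i$ is computed with an error of at most $16^{-q}/2$.*

**Proof.** Assume the second inequality for the $q$ indices preceding $i$. The $q$-th finite difference of the curve is at most

$$h^q\max|x^{(q)}|\le\Lambda(qh/\delta)^q\le\Lambda\,32^{-q}\le16^{-q}.$$

The absolute values of the coefficients in 2) add up to $2^q-1$. Hence

$$|y_i-x(s_i)|\le2^q16^{-q}=8^{-q}\le\frac1{2\Lambda^2}.$$

By (i), we then have $|\partial\omega_{s_i}(y_i)^{-1}|\le2\Lambda$. Taylor's formula shows that the exact Newton iterate differs from $x(s_i)$ by at most

$$2\Lambda\cdot\tfrac12\Lambda\,|y_i-x(s_i)|^2\le\Lambda^2\,64^{-q}\le\tfrac14\,16^{-q}.$$

Adding the permitted error completes the induction. ∎

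We may therefore allow $\Lambda$ to be exponentially large. The quantity that must be estimated sharply is $\delta$.

## 2. Analytic properties of the central path

Let $U\subset\mathbb R^n$ be open. Consider the program

$$\min f(x)\quad\text{subject to}\quad A(x)\succeq0,\quad x\in U,\tag{P}$$

where $f$ and the symmetric $m\times m$ matrix $A$ are real-analytic. Scalar constraints $f_\alpha\le0$ correspond to $A=\operatorname{diag}(-f_1,\dots,-f_m)$.

We assume that the feasible set $F$ is compact and that $F^0=\{A\succ0\}$ is nonempty. The optimal value is $f_*$. For $0<\epsilon\le1$, an *$\epsilon$-solution* is a point of $F^0$ with $f\le f_*+\epsilon$. The barrier functions are

$$\phi_t=tf-\ln\det A,\qquad t\ge0.$$

Let $g$ be a real-analytic Riemannian metric on $U$. Primes denote derivatives along a geodesic $\gamma$. We call (P) *convex for $g$* if:

1) $f''\ge0$ and $A''\preceq0$ along every geodesic of $U$;

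2) any two points of $F$ are joined by a geodesic.

By 1), such a geodesic lies in $F$. A function $\psi$ with $\psi''\ge0$ is *$k$-self-concordant*, where $k\ge1$, if

$$|\psi'''|\le2k(\psi'')^{3/2}$$

along every geodesic of $F^0$. We do not need the stronger tensorial condition of [4].

In this section (P) is convex for $g$, and $u_1,u_2,u_3$ are analytic functions that are convex along the geodesics of $F$. We study the family

$$\psi_s=e^su_1+e^{-s}u_2+u_3-\ln\det A.$$

For fixed $s$, denote its first three terms by $w_1,w_2,w_3$ and their sum by $w$. For $x\in F^0$ put

$$B(v)=A(x)^{-1/2}\,dA_x(v)\,A(x)^{-1/2}.$$

Along a geodesic with velocity $v$ at $x$,

$$(-\ln\det A)'=-\operatorname{tr}B(v),\qquad(-\ln\det A)''=|B(v)|_2^2-\operatorname{tr}(A^{-1}A'')\ge|B(v)|_2^2.\tag{1}$$

Thus $\psi_s$ is convex along geodesics. Its sublevel sets are compact in $F^0$, so it has a minimum point $x(s)$, called a *center*.

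At a center the Riemannian Hessian $H$ equals the coordinate Hessian, because $d\psi_s=0$. We write $\|v\|=H(v,v)^{1/2}$, and $\|\cdot\|_*$ for the dual norm. When $H$ is positive definite, the center is the only critical point and depends smoothly on $s$.

**2.1. Lemma.** *Let $x\in F^0$ and $y\in F$. Let $v$ be the initial velocity of a geodesic going from $x$ to $y$ in unit time. Then*

$$0\le\operatorname{tr}\big(A(x)^{-1}A(y)\big)\le m+w(y)-w(x)-d\psi_s(v).$$

*At a center the last term vanishes, and $\|dw\|_*\le\sqrt m$.*

**Proof.** Concavity gives $A(y)\preceq A(x)+dA(v)$. So the trace is at most

$$m+\operatorname{tr}B(v)=m+dw(v)-d\psi_s(v),$$

and $dw(v)\le w(y)-w(x)$. At a center, (1) gives $|dw(v)|=|\operatorname{tr}B(v)|\le\sqrt m\,\|v\|$ for every $v$. ∎

Fix a center $x=x(s)$ and define remainders $R_0,\dots,R_3$ by

$$A(x)^{-1/2}A(\exp_xv)A(x)^{-1/2}=I+B(v)-R_0(v),$$

$$w_j(\exp_xv)=w_j(x)+dw_j(v)+R_j(v),\qquad j=1,2,3.$$

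**2.2. Lemma.** *Suppose that $\psi_s$ is $k$-self-concordant, and let $v$ be real with $\|v\|\le1/(2k)$. Then $\exp_x(\tau v)\in F^0$ for $|\tau|\le1$, and*

$$|R_0(v)|_1+\sum_{j=1}^3|R_j(v)|\le2\|v\|^2.$$

**Proof.** Let $b(\tau)=\psi_s''$ along this geodesic. Since $|b'|\le2kb^{3/2}$, Gronwall's lemma shows that $b$ vanishes either everywhere or nowhere. In the second case $|(b^{-1/2})'|\le k$. In both cases $b\le4\|v\|^2$ for $|\tau|\le1$, as long as the geodesic is in $F^0$.

The geodesic therefore stays in a compact sublevel set of $\psi_s$. It extends to $[-1,1]$, and

$$\psi_s(\exp_xv)-\psi_s(x)\le2\|v\|^2.$$

We have $\ln\det(I+X)\le\operatorname{tr}X$ and $dw=\operatorname{tr}B$. So the left side is at least $\operatorname{tr}R_0+R_1+R_2+R_3$. Finally, convexity gives $R_0\succeq0$ and $R_j\ge0$. ∎

The next lemma carries this estimate to complex vectors. The radius shrinks only by the logarithm of a crude bound.

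**2.3. Lemma.** *Let $R$ be a holomorphic map from the complex ball $\|v\|<r$ into a finite-dimensional normed space. Suppose that $|R|\le Mr^2$ on the ball, where $M\ge e$, and that $|R(v)|\le\|v\|^2$ at its real points. Then*

$$|R(v)|\le11\|v\|^2\quad\text{for all complex }v\text{ with }\|v\|\le\frac r{4\ln M}.$$

**Proof.** The map vanishes to second order at $0$. By the Schwarz lemma, $|R(v)|\le M\|v\|^2$ on the whole ball.

Put $N=2\ln M$, and let $v=a+ib$ satisfy $\|v\|\le r/(2N)$. On the half-disc $|z|\le N$, $\operatorname{Im}z\ge0$, we have

$$\|a+zb\|^2\le(1+|z|^2)\|v\|^2<r^2,\qquad|z+i|^2\ge1+|z|^2.$$

Hence $G(z)=R(a+zb)/(z+i)^2$ is holomorphic there. Its norm is at most $\|v\|^2$ on the diameter and at most $M\|v\|^2$ on the arc.

The harmonic measure of the arc at the point $i$ is $\frac4\pi\arctan\frac1N\le\frac2N$. The two-constants theorem [9], applied to linear functionals of $G$, gives

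$$|G(i)|\le M^{2/N}\|v\|^2=e\|v\|^2.$$

Since $|R(v)|=4|G(i)|$ and $4e<11$, the lemma follows. ∎

**2.4. Theorem.** *Let $\psi_s$ be $k$-self-concordant, and let $H$ be positive definite at $x=x(s)$. Let $r\le1/(2k)$, $\lambda\ge1$ and $M\ge\max(e,m,1/r,|A(x)^{-1}|)$. Suppose that:*

*(i) $\|dw_1\|_*\le\lambda$ and $\|dw_2\|_*\le\lambda$ at $x$;*

*(ii) the maps $w_j\circ\exp_x$ and $A\circ\exp_x$ extend holomorphically to $\|v\|<r$, with norms at most $M$;*

*(iii) the map $\exp_x$ extends holomorphically to the same ball, with $|\exp_xv-x|\le M_1$.*

*Then*

$$|x^{(j)}(s)|\le M_1\,j!\,\delta^{-j}\quad(j\ge1),\qquad\text{where}\quad\delta=\frac{c\,r}{\lambda\ln M}.$$

**Proof.** Use $H$-orthonormal coordinates in the tangent space at $x$. On the complex ball, Cauchy's estimate for the linear terms gives $|R_j|\le3M$ for $j=1,2,3$, and $|R_0|_1\le3M^3$.

Put $R=\frac12(R_0,R_1,R_2,R_3)$, with the sum norm used in Lemma 2.2. Then $|R|\le M^4\le M^6r^2$. Lemmas 2.2 and 2.3 give

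$$|R_0(v)|_1+\sum_{j=1}^3|R_j(v)|\le22\|v\|^2\quad\text{for complex }\|v\|\le r_1=\frac r{24\ln M}.\tag{2}$$

Note that $r_1\le1/48$. By (1), $|B(v)|_2\le\|v\|$ for real $v$, hence also for complex $v$. So $X=B(v)-R_0(v)$ satisfies $|X|_2\le2\|v\|<1/2$. The series

$$E(v)=\sum_{j\ge2}\frac{(-1)^j}j\operatorname{tr}X^j$$

converges, and $|E(v)|\le|X|_2^2\le4\|v\|^2$.

It follows that

$$\Psi=\operatorname{tr}R_0+R_1+R_2+R_3+E$$

is holomorphic for $\|v\|\le r_1$, with $|\Psi(v)|\le26\|v\|^2$. For real $v$ it equals $\psi_s(\exp_xv)-\psi_s(x)$. Thus $\partial\Psi(0)=0$ and $\partial^2\Psi(0)=I$.

On the ball of radius $r_1/2$, Cauchy's estimates give $|\partial^3\Psi|\le C/r_1$. By (2), they also give $|\partial^2R_1|,|\partial^2R_2|\le C$. We can therefore choose $r_2=cr_1$ so that

$$|\partial^2\Psi-I|\le\tfrac14\quad\text{for }\|v\|\le r_2.$$

For complex $\tau$ with $|\tau|\le1$, define

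$$\Psi_\tau=\Psi+(e^\tau-1)(dw_1+R_1)+(e^{-\tau}-1)(dw_2+R_2),\qquad T_\tau(v)=v-\partial\Psi_\tau(v).$$

On the ball of radius $r_2$ we have $|\partial T_\tau|\le\frac14+C|\tau|$. Also $\|T_\tau(0)\|\le4\lambda|\tau|$. Hence, for $|\tau|\le\delta=cr_2/\lambda$, the map $T_\tau$ sends this closed ball into itself and is a contraction with ratio $1/2$.

Its fixed point $v(\tau)$ is the uniform limit of the iterates starting at $0$. So $v(\tau)$ is holomorphic in $\tau$, real for real $\tau$, and $v(0)=0$.

For real $\tau$, the function $\Psi_\tau$ differs from $\psi_{s+\tau}\circ\exp_x$ by a constant. Since $\exp_x$ is a diffeomorphism near $0$, we obtain $x(s+\tau)=\exp_xv(\tau)$ for small real $\tau$. The right side is holomorphic for $|\tau|<\delta$ and stays within $M_1$ of $x$. Cauchy's estimates finish the proof. ∎

The centers do not depend on $g$. The conclusion is thus a property of the program and its coordinates, and any suitable metric may be used to establish it.

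## 3. Complexity of the barrier algorithm without the metric

We first record the crude bounds needed for condition (i) of Theorem 1.2.

**3.1. Lemma.** *Let $x\in F^0$ and $M\ge\max(3,m,t,|A(x)^{-1}|)$. Suppose that $U$ contains the real ball of radius $1/M$ about $x$, and that $f,A$ extend holomorphically to the corresponding complex ball, with norms at most $M$. Then the real ball of radius $M^{-C}$ about $x$ lies in $F^0$. On it, $|A^{-1}|\le2|A(x)^{-1}|$, and the first three derivatives of $\phi_t$ have norms at most $M^C$.*

**Proof.** On the ball of radius $1/(2M)$, Cauchy's estimates bound the first three derivatives of $f$ and $A$ by $M^C$. On a ball of radius $M^{-C}$ we therefore have $|A-A(x)|\le1/(2M)$. This gives positivity and the bound for $A^{-1}$. It remains to differentiate $d\phi_t=t\,df-\operatorname{tr}(A^{-1}dA)$ twice. ∎

**3.2. Theorem** (starting at a center). *Let (P) be convex for an analytic metric $g$ in which every geodesic contained in $F$ has length at most $1$. Let $\phi_t$ be $k$-self-concordant for all $t\ge t_0$, where $t_0\ge0$. Let $\Delta\ge1$, $K\ge\max(3,m,k,\Delta,t_0,1/\epsilon)$ and $L=\ln K$. Suppose that:*

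*(a) $U$ contains the $1/K$-neighborhood of $F$, and $f,A$ extend holomorphically, with norms at most $K$, to each complex ball of radius $1/K$ centered in $F$;*

*(b) for every $x\in F^0$, the maps $\exp_x-x$, $f\circ\exp_x$ and $A\circ\exp_x$ extend holomorphically to $|v|_g<1/\Delta$, with norms at most $K$;*

*(c) $A(\bar x)\succeq I/K$ for some $\bar x$.*

*Start Algorithm 1.1 within distance $K^{-C_0}$ of the minimum point of $\phi_{t_0}$, where $C_0$ is an absolute constant. Then it finds an $\epsilon$-solution in*

$$O(k\sqrt m\,\Delta L^3)$$

*Newton steps. It evaluates the data only in $F^0$ and makes no use of $g$.*

The bound $1$ on lengths is a normalization of $g$. So $\Delta$ is the ratio between the size of $F$ and the radius of analyticity, both measured in $g$.

**Proof.** Take $u_1=f$, $u_2=0$ and $u_3=t_0f$. Then $\psi_s=\phi_t$ with $t=t_0+e^s$. Put $\omega_s=d\psi_s$ and $e^{s_*}=2m/\epsilon$. For $s\le s_*+1$ we have $t\le K^C$.

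By Lemma 2.2, a vector with $\|v\|\le1/(2k)$ generates a geodesic of length $2|v|_g$ in $F$. Hence $|v|_g\le k\|v\|$ for all $v$. In particular $H$ is positive definite, also for $t=t_0$.

The maps in (b) are therefore holomorphic for $\|v\|<r=1/(2k\Delta)$. Cauchy's estimate for $\exp_x$ at $0$ gives $|v|\le K\|v\|/r$, so $|H^{-1}|\le K^C$. Lemma 2.1 with $y=\bar x$ gives

$$|A(x(s))^{-1}|\le K(m+2tK)\le K^C.$$

By Lemma 3.1, condition (i) of Theorem 1.2 holds for all $s\le s_*+1$, with $\Lambda=K^C$.

Lemma 2.1 also gives $\|dw_1\|_*\le\|t\,df\|_*\le\sqrt m$. Theorem 2.4, with $M_1=K$, then yields condition (ii) with

$$\delta=\frac c{k\sqrt m\,\Delta L}.$$

Choose $q=\lceil CL\rceil$ with $C$ large, and $h=\delta/(32q)$. Differentiating $d\psi_s(x(s))=0$ gives $|dx/ds|\le K^Ce^s$. Thus $x(s)$ is within $K^Ce^s$ of the minimum point of $\phi_{t_0}$. The initial condition of Theorem 1.2 follows by taking $s_0=-C_1L$, with $C_1$ and $C_0$ large.

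The algorithm makes $O(L/h)=O(k\sqrt m\,\Delta L^3)$ steps. At its output $x$ we have $t\ge2m/\epsilon$ and

$$x\in F^0,\qquad|d\phi_t(x)|\le K^C16^{-q}\le K^{-2}.\tag{3}$$

The initial velocity $v$ of a unit-time geodesic from $x$ to an optimal point has $|v|_g\le1$. By (b) and Cauchy's estimate, $|v|\le K\Delta\le K^2$. Lemma 2.1 now gives $t(f(x)-f_*)\le m+1$, so $f(x)-f_*\le\epsilon$. ∎

**Remark.** It suffices to know $K$. Start with $h=1/q$, and halve $h$ until a run ends at a point of $F^0$ with $|d\phi_t|\le K^{-2}$. Abandon any run that leaves $F^0$ or meets a singular Hessian. This test certifies an $\epsilon$-solution, and the total cost changes by a constant factor. The bound then holds simultaneously for all metrics that satisfy the hypotheses with the given $K$.

We now remove the need for an initial center. The condition of self-concordance can be weakened at the same time. Write the equation of geodesics as $\ddot\gamma=-\Gamma_\gamma(\dot\gamma,\dot\gamma)$.

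**3.3. Theorem** (starting at any strictly feasible point). *Let (P) be convex for an analytic metric $g$. Let $k\ge1$, $\kappa D\ge1$, $K\ge\max(3,m,k,\kappa D,1/\epsilon)$ and $L=\ln K$. Suppose that:*

*(a) $U$ contains the $1/\kappa$-neighborhood of $F$, and $f,A,\Gamma$ extend holomorphically to each complex ball of radius $1/\kappa$ centered in $F$, with $|f|,|A|\le K$ and $|\Gamma|\le\kappa$;*

*(b) any two points of $F$ are joined by a geodesic $\gamma:[0,1]\to F$ with $|\dot\gamma|\le D$;*

*(c) for all $t\ge0$, along every geodesic of $F^0$,*

$$|\phi_t'''|\le2k\big(\phi_t''+\kappa^2|\dot\gamma|^2\big)^{3/2}.$$

*Given $k,\kappa,D,K$ and a point $\bar x$ with $A(\bar x)\succeq I/K$, a deterministic algorithm finds an $\epsilon$-solution in*

$$O(k\sqrt m\;\kappa D\,L^4)$$

*Newton steps. It evaluates only the coordinate gradients and Hessians of $f$ and $\ln\det A$, at points of $F^0$.*

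**Proof.** Dilate the coordinates so that $\kappa=1$; then $D$ stands for $\kappa D$. Replace $f$ by $f/K$ and $\epsilon$ by $\epsilon'=\epsilon/K$. Now $|f|\le1$, and (c) is unchanged. Put

$$\theta=\frac1{32D},\qquad e^{s_*}=\frac{2(m+3)}{\theta\epsilon'},\qquad M_0=\frac K\theta\big(m+2+2e^{s_*+1}\big)\le K^C.$$

The algorithm is as follows.

1) Set $p=\bar x$.

2) Put $\rho(x)=256|x-p|^2$ and
$$\psi_s=e^sf+e^{-s}\rho-\ln\det A-\ln(1-\rho).$$

3) Run Algorithm 1.1 for $\omega_s=d\psi_s$, starting at $p$. Replace $p$ by its output $p_+$.

4) Repeat 2) and 3), making $\lceil\theta^{-1}\ln(4/\epsilon')\rceil$ rounds in all.

The parameters $q,s_0,h$ are fixed below. We analyze one round under the inductive assumption

$$p\in F^0,\qquad|A(p)^{-1}|\le2M_0,\tag{4}$$

which holds for $\bar x$. Put $\tilde A=\operatorname{diag}(A,1-\rho)$ and $\tilde F=F\cap\{\rho\le1\}$.

*The local program is convex.* Let $x\in\tilde F$, so that $|x-p|\le1/16$. Let $v$ be real or complex, with $|v|\le1/4$. Since $|\ddot\gamma|\le|\dot\gamma|^2$, the geodesic with these initial data has speed at most $1/3$ on $[0,1]$ and stays within distance $1/2$ of $p$. Hence $\exp_x$ is holomorphic for $|v|<1/4$, and

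$$|\exp_xv-x-v|\le1/18\quad\text{for }|v|\le1/4.$$

For $y\in\tilde F$, the map $v\mapsto y-x-(\exp_xv-x-v)$ sends the real ball $|v|\le1/4$ into itself. Brouwer's theorem gives a geodesic from $x$ to $y$ that stays within $1/2$ of $p$. In this region

$$\rho''=512\big(|\dot\gamma|^2+\langle\gamma-p,\ddot\gamma\rangle\big)\ge256|\dot\gamma|^2.$$

So the geodesic lies in $\tilde F$. Thus §2 applies to $\tilde A$, of order $m+1$, on the ball of radius $1/2$ about $p$, with $u_1=f$, $u_2=\rho$, $u_3=0$.

*The functions $\psi_s$ are self-concordant.* For a negative convex function $u$ of one variable, put $a=|u'|/(-u)$ and $b=u''/(-u)$. Then $\beta=-\ln(-u)$ satisfies

$$\beta''=a^2+b,\qquad|\beta'''|\le\frac{|u'''|}{-u}+3ab+2a^3\le\frac{|u'''|}{-u}+3(\beta'')^{3/2}.\tag{5}$$

Cauchy's estimate for $\partial\Gamma$ shows that $|\rho'''|\le C|\dot\gamma|^3\le C|\dot\gamma|\rho''$ on $\tilde F$. Apply (5) to $u=\rho-1$. Since $\beta''\ge\rho''\ge|\dot\gamma|^2$, we have

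$$\psi_s''\ge\phi_{e^s}''+|\dot\gamma|^2.$$

Together with (c), this gives

$$|\psi_s'''|\le(2k+3)(\psi_s'')^{3/2}+C|\dot\gamma|\big(\beta''+e^{-s}\rho''\big)\le Ck(\psi_s'')^{3/2}.$$

It also shows that $\|v\|\ge|v|$ at every center.

*The centers are not too close to the boundary.* For $s\le0$, Lemma 2.1 with $y=p$ gives

$$\operatorname{tr}\big(\tilde A(x(s))^{-1}\tilde A(p)\big)+e^{-s}\rho(x(s))\le m+3.$$

Using (4), we obtain

$$|\tilde A(x(s))^{-1}|\le2M_0(m+3),\qquad\rho(x(s))\le(m+3)e^s\qquad(s\le0).\tag{6}$$

For $s\ge0$ and any $y\in\tilde F$, the same lemma gives

$$0\le\operatorname{tr}\big(\tilde A(x(s))^{-1}\tilde A(y)\big)\le m+2+e^s\big(f(y)-f(x(s))\big).\tag{7}$$

Take $y=\gamma(\theta)$, where $\gamma$ is the geodesic from $p$ to $\bar x$ given by (b). Then $\rho(y)\le1/4$ and $\tilde A(y)\succeq(\theta/K)I$. Therefore

$$|\tilde A(x(s))^{-1}|\le M_0\qquad(0\le s\le s_*+1).\tag{8}$$

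*The centers can be tracked.* The term $e^{-s}\rho$ is quadratic in the coordinates, so it does not contribute to $\partial^2\omega_s$. By (6), (8), the bound $|H^{-1}|\le1$ and Lemma 3.1, condition (i) of Theorem 1.2 holds with $\Lambda=K^C$, uniformly for $s\le s_*+1$.

Fix $q=\lceil CL\rceil$ so that $2^q\ge2\Lambda$ and $2\cdot16^{-q}\le e^{-s_*}$. Then fix $s_0=-C_1L$ so that (6) gives $|x(s)-p|\le16^{-q}$ for $s\le s_0$.

By Lemma 2.1, $\|dw_1+dw_2\|_*\le\sqrt{m+1}$. For $s\le0$ we have $\|dw_1\|_*\le|df|\le1$. For $s\ge0$ we have $\|dw_2\|_*\le|d\rho|\le32$. So both norms are at most $C\sqrt m$ for every $s$.

Theorem 2.4 therefore applies on $[s_0-1,s_*+1]$, with $r=c/k$, $M=K^C$ and $M_1=1$. It gives condition (ii) of Theorem 1.2 with

$$\delta=\frac c{k\sqrt m\,L}.$$

With $h=\delta/(32q)$, the round takes $O(k\sqrt m\,L^3)$ steps. Its output satisfies $|p_+-x(s)|\le16^{-q}$ for some $s\in[s_*,s_*+1]$. By (8) and Lemma 3.1, the point $p_+$ again satisfies (4).

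*Each round reduces the gap.* In (7), take $y=\gamma(\theta)$ on the geodesic from $p$ to an optimal point. Convexity gives $f(y)-f_*\le(1-\theta)(f(p)-f_*)$. Also $f(p_+)\le f(x(s))+e^{-s_*}$. Consequently

$$f(p_+)-f_*\le(1-\theta)\big(f(p)-f_*\big)+\frac{\theta\epsilon'}2.$$

The initial gap is at most $2$. After the prescribed $O(DL)$ rounds it is at most $\epsilon'$. ∎

For scalar constraints, condition (c) can be checked one function at a time.

**3.4. Corollary.** *Let $f=f_0$ and $A=\operatorname{diag}(-f_1,\dots,-f_m)$. In Theorem 3.3, replace (c) by the assumption that*

$$|f_\alpha'''|\le\chi\,\kappa|\dot\gamma|\,f_\alpha'',\qquad\alpha=0,\dots,m,$$

*along the geodesics of $F^0$. Then the conclusion holds with $k=(3+\chi)/2$.*

**Proof.** Summing (5) over the constraints gives

$$|\phi_t'''|\le\chi\kappa|\dot\gamma|\,\phi_t''+3(\phi_t'')^{3/2},$$

which implies (c). ∎

**3.5. Corollary.** *In Theorem 3.3, let $f$ and the entries of $A$ be explicitly given polynomials with rational coefficients, and let the other inputs be rational. Then a rational $\epsilon$-solution can be found in a number of bit operations polynomial in the input length, the degrees, $k$, $\kappa D$ and $L$.*

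**Proof.** At each $y_i$, the gradients and Hessians of the terms of $\psi_{s_i}$ have norms at most $K^C$, and so does the inverse Hessian of $\psi_{s_i}$. Replacing $e^{\pm s_i}$ by rational numbers with $O(L)$ digits therefore changes the Newton iterate by at most $16^{-q}/4$. Compute this iterate exactly and round it to $O(L+\ln n)$ digits after the binary point. Theorem 1.2 permits the resulting error. ∎

**Examples.** 1) Suppose that an unknown analytic diffeomorphism $\Phi$ transforms (P) into a convex quadratically constrained program or a semidefinite program. The pullback $g$ of the Euclidean metric has $\Gamma=(\partial\Phi)^{-1}\partial^2\Phi$, and the barriers are $1$-self-concordant [7]. Under (a) and (b) of Theorem 3.3, we need $O(\sqrt m\,\kappa DL^4)$ steps. The condition numbers of the hidden quadratic forms do not enter, and $\Phi$ is never evaluated.

2) Let $g$ be any metric, flat or not, satisfying (a) and (b) of Theorem 3.3. Suppose that each $f_\alpha$ is bounded by $1$ on the complex balls in (a). Suppose also that each is either affine along geodesics or satisfies $f_\alpha''\ge\nu\kappa^2|\dot\gamma|^2$. Cauchy's estimates give $|f_\alpha'''|\le C\kappa^3|\dot\gamma|^3$, so Corollary 3.4 applies with $\chi=C/\nu$.

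## 4. The role of the hypotheses

Consider the planar program

$$\min(-x_1)\quad\text{subject to}\quad|x_1|\le1,\quad|x_2-u(x_1)|\le\sigma,\tag{9}$$

where $u(0)=0$, $|u'|\le1$ on $[-1,1]$, and $\sigma\le1$. In the coordinates $(x_1,\,x_2-u(x_1))$ it is a linear program with four constraints. For the corresponding flat metric we have $k=1$, $D\le5$ and $\Gamma(v,v)=(0,-u''v_1^2)$. The origin has slack $\sigma$.

**Remark.** For $u=x_1^2/4$, a feasible straight segment has horizontal length at most $\sqrt{32\sigma}$. A method that starts at the origin and moves along feasible segments needs $c\,\sigma^{-1/2}$ steps to reach a $\frac12$-solution. Theorem 3.3 gives $O(\ln^4(3/\sigma))$ steps.

Without analyticity, no method that works inside the feasible set achieves such a bound. An *interior oracle* returns the germs of all the data at a feasible point, and only the word "infeasible" at any other point.

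**4.1. Theorem.** *For every integer $\ell\ge0$ there is $c_\ell>0$ with the following property. Let $N\ge2$ and $\sigma=c_\ell N^{-\ell-3}$. Consider the programs (9) with $u\in C^\infty$, $u(0)=0$ and $|u^{(j)}|\le1$ for $j\le\ell+2$, so that $\Gamma$ and its first $\ell$ derivatives are bounded by $1$. Any algorithm, possibly randomized, that makes at most $N-2$ calls to an interior oracle fails to find a $\frac12$-solution of one of these programs with probability greater than $1/2$.*

**Proof.** Fix a smooth function $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\eta=1/(2N)$, $a=2N\sigma$, and

$$u(x_1)=a\sum_{j=0}^{N-1}\xi_j\,\zeta(x_1/\eta-j),$$

where the $\xi_j$ are independent and uniform on $[-1,1]$. The required bounds on $u$ hold when $c_\ell$ is small.

Fix the random choices of the algorithm and count its output as a last query. Consider the simulated run in which the $i$-th query is declared infeasible whenever $x_1\ge(i+1)\eta$, and is answered correctly otherwise. By induction, the $i$-th query of this run depends only on $\xi_0,\dots,\xi_{i-1}$.

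If this query has $x_1\ge(i+1)\eta$, then $u(x_1)$ is $a\xi_i$ plus a term independent of $\xi_i$. So the query is feasible with probability at most $\sigma/a$. With probability at least $1-(N-1)\sigma/a>1/2$, every simulated answer is therefore correct. In that event the true run meets no feasible point with $x_1\ge N\eta=1/2$.

Averaging gives one function $u$ for which the algorithm fails with probability greater than $1/2$. ∎

Convexity and analyticity alone do not control the central path, even for the Euclidean metric.

**4.2. Theorem.** *For every $n$ there is a convex quartic polynomial $G$ on $\mathbb R^{n+1}$ with the following properties. Its coefficients are bounded by $C$, and $\{G\le25\}$ lies in the ball of radius $C^n$ about the origin. Along the central path of $\min\{-z_0:G(z)\le25\}$, the coordinate $z_n$ crosses the interval $[-1,1]$ at least $2^n$ times for $0\le t\le1$.*

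**Proof.** We use a convex variant of Nesterov's Chebyshev–Rosenbrock function (see [1, §2.1]). For a small absolute constant $\alpha>0$, put

$$r_j=z_j-4z_{j-1}^2+2,\qquad G_j=r_j^2+\alpha(z_j^2+z_{j-1}^2)^2+\alpha z_j^2,$$

$$G=(z_0+2)^2+\sum_{j=1}^n\alpha^{3j}G_j.$$

Since $r_j\le z_j+2$, we have

$$\partial^2G_j\succeq2\alpha\,dz_j^2+(4\alpha z_j^2-16z_j-32)\,dz_{j-1}^2\succeq2\alpha\,dz_j^2-(32+16/\alpha)\,dz_{j-1}^2.$$

Hence $\partial^2G\succ0$ for small $\alpha$, and the central path is continuous. The terms $\alpha^{3j+1}z_j^2$ give the bound on the feasible set.

A center minimizes $G$ for its own value of $z_0$. Suppose that $|z_{j-1}|\le1$ there. Compare it with the point obtained by replacing $z_j$ by $4z_{j-1}^2-2$ and all later coordinates by $0$. This gives $r_j^2\le C\alpha\le1/4$.

So $z_j\ge3/2$ when $z_{j-1}=\pm1$, and $z_j\le-3/2$ when $z_{j-1}=0$. Each crossing of $[-1,1]$ by $z_{j-1}$ thus produces two crossings by $z_j$.

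At $t=0$ we have $G\le G(-2,0,\dots,0)\le C\alpha^3$, so $z_0<-1$. The point $(5/2,0,\dots,0)$ is feasible, so Lemma 2.1 gives $z_0\ge3/2$ at $t=1$. Therefore $z_0$ crosses $[-1,1]$ at least once, and the theorem follows. ∎

In this example the analytic hypotheses of Theorem 3.2 hold with $\Delta=1$ and $L=O(n)$. Yet no curve made of polynomially many arcs of polynomial degree stays uniformly within $1/2$ of the central path. This rules out our method, but not other methods. We do not know whether analytic programs that are convex for an unknown analytic metric can be solved in polynomial time without self-concordance.
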